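# Does Plug-in Neyman Allocation Converge? A Cube-Root Threshold for Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive experiment for the *average treatment effect* (ATE) computes its assignment probabilities from data that it has itself selected. The usual asymptotic theory assumes that these probabilities converge. We ask whether they do for the AERATE algorithm of Kato et al. (2020) when its kernel smoother has a fixed bandwidth. Let subjects be allocated in proportion to the $\kappa$-th power of the estimated variances, so that Neyman allocation is $\kappa=1/2$. We prove that convergence for every population and kernel holds exactly when $\kappa\le 1/3$. Above this threshold, the assignment probabilities can follow any prescribed differential equation to any accuracy, even with binary outcomes and the Gaussian kernel. In particular, plug-in Neyman allocation can cycle forever, and its ATE estimator can fail to be asymptotically normal. We also prove that the Studentized test remains valid whether or not the design converges.

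## 1 Introduction

The most precise experiment for the ATE assigns each treatment in proportion to the conditional standard deviation of its outcome. Because the standard deviations are unknown, Hahn et al. (2011) estimate them once from a pilot. Kato et al. (2020) re-estimate them after every subject, for example by Nadaraya–Watson regression, and call the resulting algorithm AERATE.

Re-estimation creates a feedback loop. A smoother pools subjects with different covariates, and the policy decides which of those subjects appear in each arm. The estimated variances therefore depend on the policy that they determine. The loop disappears asymptotically if the smoother is consistent, and Theorem 1 of Kato et al. (2020) assumes both consistency and convergence of the policy. At practical sample sizes, however, the smoother can be far from the truth. In their first simulation, the Nadaraya–Watson version has about six times the mean squared error (MSE) of the oracle after 300 subjects.

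We model this situation by holding the bandwidth fixed, and ask what the loop can do. Our contributions are as follows. (i) Allocation proportional to the cube root of the estimated variance converges for every population and kernel. (ii) Every exponent in $(1/3,1)$, including Neyman's square root, can produce arbitrary dynamics. (iii) The Studentized estimator is asymptotically normal in all cases. To our knowledge, neither a sharp convergence threshold nor a universality theorem was known for these designs.

**Organization of this Paper:** Section 2 defines the design and reviews earlier work. Sections 3 and 4 treat the two sides of the threshold, and Section 5 treats hypothesis testing. All proofs are in the appendices.

## 2 Problem Setting

### 2.1 Data Generating Process

The triples $(X_t,Y_t(0),Y_t(1))$ are i.i.d., and we call their law the *population*. Given $X_t$ and the history $\Omega_{t-1}$, the experimenter draws $A_t=1$ with probability $\pi_t(X_t)$, independently of the potential outcomes, and observes $Y_t=Y_t(A_t)$. The ATE is $\theta_0=\mathbb E[Y_t(1)-Y_t(0)]$.

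**Assumption 1** (Boundedness)**.** The law $P$ of $X_t$ has compact support $\mathcal X\subset\mathbb R^d$, and $|Y_t(k)|\le1$. The kernel $K:\mathcal X^2\to(0,\infty)$ is continuous and does not depend on $t$.

**Notations:** Let $f^*(k,x)$, $e^*(k,x)$ and $v^*(k,x)$ be the conditional mean, second moment and variance of $Y_t(k)$, and let $\theta_0(x)=f^*(1,x)-f^*(0,x)$. We write $\pi(1\mid x)=\pi(x)$ and $\pi(0\mid x)=1-\pi(x)$. The function $g(u)=1/(1+e^{-u})$ is the inverse of logit, and $\|\cdot\|$ is the supremum norm.

### 2.2 Plug-in Policy and Estimator

The Nadaraya–Watson estimator is

$$\hat f_t(k,x)=\frac{\sum_{i\le t}K(x,X_i)\mathbb 1[A_i=k]Y_i}{\sum_{i\le t}K(x,X_i)\mathbb 1[A_i=k]},$$

with $0/0=0$. Replacing $Y_i$ by $Y_i^2$ gives $\hat e_t$. For a floor $\underline\nu\in(0,1]$, set $\hat\nu_t=\max(\underline\nu,\hat e_t-\hat f_t^2)$.

Fix $\kappa\in(0,1)$, a burn-in length $\rho$, and a sequence $\gamma_t\to0$ in $[0,1]$. The policy is $\pi_t=1/2$ for $t\le\rho$, and afterwards

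$$\pi_{t}(x)=\frac{\gamma_t}2+(1-\gamma_t)\frac{\hat\nu_{t-1}(1,x)^\kappa}{\hat\nu_{t-1}(1,x)^\kappa+\hat\nu_{t-1}(0,x)^\kappa}.\tag{1}$$

AERATE is the case $\kappa=1/2$. Every $\pi_t$ belongs to the convex set $\mathcal P$ of continuous policies with $\|\operatorname{logit}\pi\|\le\kappa\log(1/\underline\nu)$.

The adaptive augmented inverse probability weighting (A2IPW) estimator is $\hat\theta_T=T^{-1}\sum_{t\le T}h_t$, where

$$h_t=\hat f_{t-1}(1,X_t)-\hat f_{t-1}(0,X_t)+(2A_t-1)\frac{Y_t-\hat f_{t-1}(A_t,X_t)}{\pi_t(A_t\mid X_t)}.$$

The variables $h_t-\theta_0$ are bounded martingale differences. Their conditional variances are $\sigma_t^2=\sigma^2(\pi_t,\hat f_{t-1})$, where, with $\Delta_k=f^*(k,\cdot)-f(k,\cdot)$,

$$\sigma^2(\pi,f)=\int\left[\frac{v^*(1,\cdot)}{\pi}+\frac{v^*(0,\cdot)}{1-\pi}+(\theta_0(\cdot)-\theta_0)^2+\frac{((1-\pi)\Delta_1+\pi\Delta_0)^2}{\pi(1-\pi)}\right]dP.\tag{2}$$

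The infimum $\sigma_*^2$ of (2) over all $\pi$ and $f$ is the efficiency bound.

### 2.3 Mean Dynamics

For a policy $\pi$, define

$$f_\pi(k,x)=\frac{\int K(x,x')\pi(k\mid x')f^*(k,x')\,dP(x')}{\int K(x,x')\pi(k\mid x')\,dP(x')}.$$

Define $e_\pi$ in the same way from $e^*$, and put

$$\nu_\pi=\max(\underline\nu,e_\pi-f_\pi^2),\qquad \Phi(\pi)=g\left(\kappa\log\frac{\nu_\pi(1,\cdot)}{\nu_\pi(0,\cdot)}\right).$$

Thus, $\Phi(\pi)$ is the policy recommended by a large sample collected under $\pi$. Let $\bar\pi_t=t^{-1}\sum_{i\le t}\pi_i$ and

$$\zeta_t=\|\pi_{t+1}-\Phi(\bar\pi_t)\|+\|\hat f_t-f_{\bar\pi_t}\|.$$

**Lemma 1** (Mean Dynamics)**.** *Under Assumption 1, the maps $\Phi$ and $\pi\mapsto f_\pi$ are Lipschitz on $\mathcal P$. For every $\eta>0$, we have $\mathbb P(\sup_{t\ge n}\zeta_t>\eta)\to0$ as $n\to\infty$, uniformly in $\rho\le n$.*

In particular, $\zeta_t\to0$ almost surely for each fixed $\rho$.

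### 2.4 Related Work

**Adaptive Experimental Design:** The analyses of Kato et al. (2020), Cook et al. (2024) and Li & Simchi-Levi (2026) impose convergence or rate conditions on the estimated regressions or the policy. Zhang et al. (2007) prove convergence of covariate-adjusted designs in correctly specified parametric models. Sengupta et al. (2025) derive limit theorems from stability conditions on the design. Chambaz & van der Laan (2014) allow a wrong working model and remove the feedback by inverse probability weighting. We study the unweighted fit used in AERATE.

**Learning under Misspecification:** Cycles caused by a wrong model go back at least to Nyarko (1991). The closest result that we know is that of Guo & Xu (2025), who show that reward-maximizing contextual bandit algorithms can fail to converge under misspecification. Our results concern a variance-minimizing rule. They locate its exact stability boundary and show that any dynamics can be imitated beyond it.

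**Realization of Dynamics:** Lemma 1 is a standard stochastic approximation argument (Benaïm & Hirsch, 1996). Universality theorems are known for competing species (Smale, 1976), recurrent networks (Funahashi & Nakamura, 1993) and learning in games (Andrade et al., 2021). We borrow from this literature the idea of placing a prescribed vector field on neutral directions (Poláčik, 1991).

**Inference from Dependent Samples:** Standard statistics can have non-normal limits after adaptive sampling (Zhang et al., 2020), and Hadad et al. (2021) restore normality by reweighting. Saco (2026) also studies Studentized A2IPW inference without stabilization. Our proof is separate and uses the structure of (1).

## 3 Convergence up to the Cube Root

Let $\Lambda\in[1,\infty]$ be the smallest constant such that

$$\mathbb E[(Y_t(k)-c)^2\mid x]\le\Lambda\,\mathbb E[(Y_t(k)-c)^2\mid x']$$

for all $k,x,x'$ and all $c$ in the convex hull of the range of $f^*(k,\cdot)$.

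**Theorem 1** (Convergence of the Policy)**.** *Suppose that Assumption 1 holds and that either (i) $\kappa\le1/3$, or (ii) $\Lambda<\infty$ and $4\kappa(\sqrt\Lambda-1)<\sqrt\Lambda+1$. Then $\Phi$ has a unique fixed point $\tilde\pi\in\mathcal P$, and $\|\pi_t-\tilde\pi\|\to0$ almost surely.*

The proof is in Appendix B. The number three has a simple source. A ratio of two smoothed variances has two numerators and two denominators. A unit change in the log-odds of the policy moves each log-numerator by at most one. It moves the log-ratio of the denominators by at most one in total, because the two arms share the same subjects.

For Neyman allocation, condition (ii) reads $\Lambda<9$. It covers binary outcomes with all success probabilities in $[0.1,0.9]$, for which $\Lambda\le73/9$.

When the nuisance functions are exact, the cube root loses little efficiency.

**Proposition 1** (Cost of the Cube Root)**.** *If $v^*>0$ and $\pi(k\mid x)\propto v^*(k,x)^{1/3}$, then*

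$$\sigma^2(\pi,f^*)\le\left(1+\frac{2\sqrt3-3}{9}\right)\sigma_*^2<1.052\,\sigma_*^2 .$$

## 4 Arbitrary Dynamics beyond the Cube Root

We now show that the exponent $1/3$ cannot be increased.

**Theorem 2** (Universality)**.** *Fix $\kappa\in(1/3,1)$, a continuous vector field $V:\mathbb R^m\to\mathbb R^m$, and $R,\delta>0$. Let $K(x,x')=\exp(-|x-x'|^2/2)$. There exist a population with binary outcomes and finite $\mathcal X\subset\mathbb R^d$ for some $d$, points $x_1,\dots,x_m\in\mathcal X$ of equal probability $p$, a floor $\underline\nu>0$, and constants $\varepsilon\in(0,\delta)$ and $C_0\ge1$ with the following property. Put*

$$t(s)=\lfloor C_0\rho e^{s/\varepsilon}\rfloor+1,\qquad U(s)=\big(\operatorname{logit}\pi_{t(s)}(x_i)\big)_{i=1}^m .$$

*With probability tending to one as $\rho\to\infty$, we have $|U(0)|\le\delta$ and*

$$\left|U(s')-U(s)-\int_s^{s'}V(U(u))\,du\right|\le\delta,\tag{3}$$

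$$\left|\frac{\sigma^2_{t(s)}}p-\sum_{i=1}^m\big(1+\cosh U_i(s)\big)\right|\le\delta,\tag{4}$$

*simultaneously for all $0\le s\le s'\le s+1$ such that $|U|\le R$ on $[0,s')$. Moreover, $\sigma^2(1/2,f_{1/2})\le(2m+\delta)p$.*

The proof is in Appendix D. By (3), the log-odds follow $\dot U=V(U)$ in logarithmic time, with no limit on the horizon. By (4), the affected strata account for essentially all of the variance of the estimator.

The construction treats groups of subjects as components of a circuit. One group reads the treatment variance from a second group, the control variance from a third, and both denominators from a fourth. The three inputs give a gain close to $3\kappa$. When $3\kappa>1$, signals can be amplified and therefore stored.

**Corollary 1** (Persistent Oscillation)**.** *Let $\kappa\in(1/3,1)$ and $B>2$. There are a population with binary outcomes and a floor such that, for the Gaussian kernel and all sufficiently large $\rho$:*

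*(i) With probability at least $1-1/B$, we have $\liminf_t\pi_t(x_1)\le1/B$ and $\limsup_t\pi_t(x_1)\ge1-1/B$. The sequence $\pi_t(x_1)$ does not converge in probability.*

*(ii) For all large $T$, the MSE of $\hat\theta_T$ is at least $B$ times the MSE of the same estimator under $\pi_t\equiv1/2$.*

*(iii) The sequence $\sqrt T(\hat\theta_T-\theta_0)$ does not converge to a normal law.*

**Remark 1** (Scope)**.** These results do not contradict Kato et al. (2020), who assume consistency and convergence. Our populations have very uneven stratum probabilities, and their dimension depends on $\kappa$, $V$, $R$ and $\delta$. They rule out a general convergence theorem, but we do not claim that they are typical.

**Remark 2** (Removing the Feedback)**.** Suppose that observation $i$ receives the additional weight $1/\pi_i(A_i\mid X_i)$ in the smoother, in the spirit of Chambaz & van der Laan (2014). The proof of Lemma 1 then gives a constant map $\Phi$, so the policy converges for every $\kappa$.

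## 5 Hypothesis Testing without Convergence

Let $\hat\sigma_T^2=T^{-1}\sum_{t\le T}(h_t-\hat\theta_T)^2$.

**Theorem 3** (Asymptotic Distribution of the Studentized A2IPW)**.** *Suppose that Assumption 1 holds and $\sigma_*^2>0$. For every $\kappa\in(0,1)$ and $\rho$,*

$$\sqrt T(\hat\theta_T-\theta_0)/\hat\sigma_T\xrightarrow{d}\mathcal N(0,1).$$

*In every joint subsequential limit, this statistic is independent of $\hat\sigma_T^2$.*

The proof is in Appendix E. It shows that the total variance can be forecast from the first $o(T)$ subjects, even when it has no limit.

Some such property is needed. If a design chooses the variance of its second half according to the sign of the first-half sum, the limit is $(Z_1+cZ_2)/\sqrt{1+c^2}$. Here $Z_1,Z_2$ are independent standard normal variables and $c>0$ depends on the sign of $Z_1$, so the limit has nonzero mean.

## 6 Conclusion

We studied the feedback between the policy and a fixed smoother in plug-in allocation. The cube root is the largest power for which the policy always converges. Neyman allocation converges under moderate heterogeneity, but in general it can imitate arbitrary dynamics. The Studentized test is valid in both cases. We leave open the threshold for a fixed covariate dimension.

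## A Preliminaries

### A.1 Martingale Limit Theorem

**Proposition 2** (Hall & Heyde, 1980, Corollary 3.1 and the remarks following it)**.** Suppose that the entries in row $T$ of a martingale difference array are bounded by constants $b_T\to0$, and that their conditional variances have a sum converging to one in probability. Then the row sums converge in law to $\mathcal N(0,1)$.

### A.2 Proof of Lemma 1

*Proof.* For $k\in\{0,1\}$, $j\in\{0,1,2\}$ and $x\in\mathcal X$, the difference

$$\frac1t\sum_{i\le t}K(x,X_i)\mathbb 1[A_i=k]Y_i^j-\int K(x,x')\bar\pi_t(k\mid x')\,\mathbb E[Y(k)^j\mid x']\,dP(x')$$

is an average of bounded martingale differences. By Azuma's inequality, its absolute value exceeds $\eta$ with probability at most $2e^{-c\eta^2t}$, where $c>0$ depends only on $K$. Both terms are equicontinuous in $x$. A union bound over a finite net and over $t\ge n$ therefore makes all these differences small simultaneously.

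The integrals with $j=0$ are bounded away from zero on $\mathcal P$, and the variances are floored. Hence $f_\pi$ and $\Phi(\pi)$ are Lipschitz functions of the six integrals on a neighborhood of their range. Since $\gamma_t\to0$, both claims follow. □

## B Proof of Theorem 1

*Proof.*

**Step 1: The derivative.** Let $\Psi(u)=\operatorname{logit}\Phi(g(u))$. Fix $x$ and write $\pi=g(u)$. Let $w$ and $\mu_k$ be the probability measures proportional to $K(x,\cdot)\,dP$ and $\pi(k\mid\cdot)\,dw$, respectively. For an arm whose smoothed variance is at least $\underline\nu$, set

$$r_k(x')=\frac{\mathbb E[(Y(k)-f_\pi(k,x))^2\mid x']}{\nu_\pi(k,x)},\qquad\text{so that}\quad\int r_k\,d\mu_k=1 .$$

Move $u$ in a direction $\eta$. The derivatives of $\log\pi$ and $\log(1-\pi)$ are $(1-\pi)\eta$ and $-\pi\eta$. The derivative of a variance under reweighting is the covariance of the squared residual with the derivative of the log-weight. Hence

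$$D\Psi(u)\eta\,(x)=\kappa\sum_{k}\int(r_k-1)\,\pi(1-k\mid\cdot)\,\eta\,d\mu_k .\tag{5}$$

Along a line segment, $\Psi(u)(x)$ is Lipschitz and (5) holds almost everywhere, with the term of a floored arm omitted. Omitting terms does not affect the upper bounds below.

**Step 2: Contraction.** Let $b$ be an upper bound for $\int(r_k-1)_+d\mu_k=\int(1-r_k)_+d\mu_k$. In the sum

$$\sum_k\int|r_k-1|\,\pi(1-k\mid\cdot)\,d\mu_k,$$

the positive parts contribute at most $2b$, and so do the negative parts. Since $r_k\ge0$, the negative parts also contribute at most

$$\int(1-\pi)\,d\mu_1+\int\pi\,d\mu_0=\frac{\int\pi(1-\pi)\,dw}{\int\pi\,dw\,\int(1-\pi)\,dw}\le1,$$

where we used Jensen's inequality. Thus $\Psi$ is Lipschitz with constant $L=\kappa(2b+\min(2b,1))$.

In case (i), $r_k\le4/\underline\nu$ gives $(r_k-1)_+\le(1-\underline\nu/4)r_k$. We may take $b=1-\underline\nu/4$, and then $L<3\kappa\le1$.

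In case (ii), $r_k$ takes values in an interval $[c,\Lambda c]$ containing one. If $\Lambda=1$, take $b=0$. Otherwise, convexity gives

$$\int(r_k-1)_+d\mu_k\le\frac{(1-c)(\Lambda c-1)}{(\Lambda-1)c}\le\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1},$$

so again $L<1$. In both cases, $\Psi$ has a unique fixed point $\tilde u$ in the closed ball $\operatorname{logit}\mathcal P$.

**Step 3: Convergence.** Work on the event $\zeta_t\to0$, and let $D=\limsup_t\|\operatorname{logit}\pi_t-\tilde u\|<\infty$. For each $D'>D$, eventually $g(\tilde u-D')\le\pi_t\le g(\tilde u+D')$. The average $\bar\pi_t$ satisfies the same bounds up to $O(1/t)$. Hence $\limsup_t\|\operatorname{logit}\bar\pi_t-\tilde u\|\le D$. Since $\zeta_t\to0$, the contraction gives $D\le LD$, and so $D=0$. □

## C Proof of Proposition 1

*Proof.* Fix $x$, and put $y=(v^*(1,x)/v^*(0,x))^{1/6}$ and $u=y+1/y\ge2$. The ratio of $\sum_kv^*(k,x)/\pi(k\mid x)$ to its minimum is

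$$\frac{(1+y^2)(1+y^4)}{(1+y^3)^2}=1+\frac{u-2}{(u-1)^2(u+2)}.$$

The last fraction is largest at $u=1+\sqrt3$, where it equals $(2\sqrt3-3)/9$. The remaining term of $\sigma^2(\pi,f^*)$ is nonnegative and does not depend on $\pi$. □

## D Proof of Theorem 2

*Proof.* Steps 1–4 construct a system of differential equations that follows $V$. Steps 5–7 realize this system as an experiment.

**Step 1: Circuits.** A circuit has finitely many nodes, each of type 1, type 0, *bulk* or *output*. Node $n$ has a signal $z_n\in\mathbb R$ and an input $F_n(z)$.

There are three *ground* nodes, one of each of the first three types, and they have $F_n=0$. An output node has $F_n=\kappa(z_n-z_{b(n)})$ for a bulk node $b(n)$. Every other node has

$$F_n(z)=\kappa\Big[\log\sum_{i\text{ of type }1}\alpha_{ni}e^{z_i}-\log\sum_{i\text{ of type }0}\alpha_{ni}e^{-z_i}-z_{b(n)}\Big],\tag{6}$$

where $\alpha_{ni}\ge0$, neither sum vanishes, and $b(n)$ is a bulk node.

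Certain bulk nodes are *registers*. Each register has $b(n)=n$ and is read by exactly one other node, a bulk node called its *relay*. After the registers and outputs are removed, the reading relation must be acyclic.

Let $W_n=e^{z_n}$ for type 1, $W_n=e^{-z_n}$ for type 0, and $W_n=g(z_n)$ otherwise. For a parameter $a\in(0,1)$, the circuit equations in time $\tau$ are

$$\dot W_n=-W_n+d_n(\tau)+\begin{cases}e^{aF_n}&\text{for type 1},\\ e^{-aF_n}&\text{for type 0},\\ g(F_n)&\text{otherwise},\end{cases}\qquad |d_n(\tau)|\le\varepsilon^2,\tag{7}$$

where the $d_n$ are arbitrary measurable disturbances. At an undisturbed equilibrium, $z_n=aF_n$ for types 1 and 0, and $z_n=F_n$ otherwise.

A *gate* consists of a type 1 node, a type 0 node and a bulk node with the same input. We call that input, at equilibrium, its *value*. The ground is a gate of value zero. Given gates of values $y_1,y_2,y_3$, formula (6) with a single unit weight in each sum gives a gate of value

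$$\kappa(ay_1+ay_2-y_3).\tag{8}$$

**Step 2: Storing a number.** Take a register with signal $y$. Its relay reads the ground in both sums of (6), so it has signal $-\kappa y$. The relay forms layer 1. Reading the relay in the same manner gives a gate of value $\kappa^2y$ in layer 2.

Starting from $P_2=\kappa^2$ and $Q_2=0$, use (8) to build two gates in layer $j$ with values $P_jy$ and $-Q_jy$, where

$$P_{j+1}=\kappa(2aP_j+Q_j),\qquad Q_{j+1}=\kappa(2aQ_j+P_j).$$

These coefficients are polynomials in $a$. At $a=1$,

$$P_{j+1}\ge\kappa(P_j+Q_j)=\kappa^3(3\kappa)^{j-2}\to\infty.$$

This is the only use of $\kappa>1/3$. By the intermediate value theorem, we can fix $N$ and $a\in(0,1)$ with $\kappa aP_N=1+\kappa$.

Let the register read the type 1 node of the gate $P_Ny$, together with a type 0 node of value zero that is specified in Step 3. Its input is then $\kappa(aP_Ny-y)=y$, so every $y$ is an equilibrium. Attach an output node that reads the relay. Its equilibrium signal is $\kappa^2y/(1-\kappa)$.

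Make $m$ copies of this construction with a common ground. We parametrize their equilibria by the vector $x\in\mathbb R^m$ of output signals.

**Step 3: Inserting the vector field.** By (8), we can apply the operations $y\mapsto\kappa ay$ and $(y,y')\mapsto\kappa a(y+y')$ to the gates in layer 2. We can thus build a type 1 node with equilibrium signal $\langle\xi,x\rangle$ for any $\xi$ in

$$\Xi=\{(c_i(\kappa a)^{n_i})_{i=1}^m:\ n_i\in\mathbb N\},$$

where the $c_i>0$ are constants.

The functions $e^{\langle\xi,x\rangle}$, $\xi\in\Xi$, span a dense subspace of the continuous functions on $\{|x|\le R+2\}$. Indeed, a signed measure annihilating them has an entire Laplace transform that vanishes on $\Xi$. Since $\Xi$ is a product of infinite bounded sets, the transform vanishes identically.

For each register $i$, add a type 1 node $n_i^+$ and a bulk node $n_i^-$. Each reads the ground in all three positions of (6), with unit weights. In its first sum, $n_i^\pm$ also puts weights $\varepsilon c^\pm_{i\xi}\ge0$ on finitely many of the nodes just built.

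Add also a type 0 node that reads $n_i^+$, the type 0 ground node and $n_i^-$. This is the type 0 node read by register $i$, and it has value zero when $\varepsilon=0$. The circuit obeys the rules of Step 1.

The vector with entries $aF_n$ for types 1 and 0, and $F_n$ otherwise, equals $Jz+\varepsilon G(z)+O(\varepsilon^2)$ on compact sets. Here $J$ is a matrix, and $G$ is smooth and supported on the coordinates $n_i^\pm$.

We next find the spectrum of $J$. Outside the registers, $J$ is triangular with diagonal entries $0$ or $\kappa$. Apart from self-loops, every path between registers returns to its starting point through exactly $N$ other nodes. The Schur complement of $\lambda I-J$ on the registers is therefore $\chi(\lambda)I_m$, where

$$\chi(\lambda)=\lambda+\kappa-(1+\kappa)\lambda^{-N}.$$

We have $\chi(1)=0$ and $\chi'(1)>0$. There is no other zero with $\operatorname{Re}\lambda\ge1$, since $|\lambda^N(\lambda+\kappa)|>1+\kappa$ at such points. Thus $1$ is an eigenvalue of algebraic multiplicity $m$, and all other eigenvalues have real part less than one. Step 2 supplies $m$ independent eigenvectors, so the eigenvalue $1$ is semisimple.

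Let $Ex$ be the equilibrium at $\varepsilon=0$ with outputs $x$. Write the spectral projection as $E\Pi$, so that $\Pi E=I$ and $\Pi J=\Pi$. This projection is the residue of the resolvent at $1$, and its register block is $I_m/\chi'(1)$. Hence $\Pi$ sends the coordinate vector of register $i$ to a positive multiple of the $i$-th unit vector.

Applying $\Pi J=\Pi$ twice, we see that $\Pi$ sends the coordinate vector of $n_i^+$ to a positive multiple of the same vector, and that of $n_i^-$ to a negative multiple. Therefore, for constants $c^+,c^->0$,

$$\tilde V_i(x):=(\Pi G(Ex))_i=\sum_\xi(c^+c^+_{i\xi}-c^-c^-_{i\xi})e^{\langle\xi,x\rangle}.$$

Choose the weights so that $|\tilde V-V|\le\delta/4$ on $\{|x|\le R+2\}$. The circuit is now fixed except for $\varepsilon$.

**Step 4: Solutions of the circuit equations.** Start (7) from $W_n=W_0$ for types 1 and 0, and from $W_n=1/2$ otherwise. The constants in this step depend on neither $\varepsilon$ nor $W_0$.

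*The initial transient.* Fix a small $\delta_1>0$. For types 1 and 0, write $W_n=\mu+\omega_n$, where $\mu=(W_0-1)e^{-\tau}$. Then $\omega_n(0)=1$ and $\dot\omega_n=-\omega_n+e^{\pm aF_n}+d_n$. For $0<h\le1/4$, consider the box

$$|\omega_n-1|\le2h,\qquad |z_n|\le h\ \ \text{(bulk)},\qquad |z_n|\le h/(1-\kappa)\ \ \text{(output)}.$$

Divide both sums in (6) by $1+\mu$. The weights in each sum add to $1+O(\varepsilon)$, so on the box every non-output node satisfies

$$|F_n|\le\kappa h+C\big(h/(1+\mu)+\varepsilon\big).$$

This is at most $(1+\kappa)h/2$ when $\mu\ge\mu_0$ and $\varepsilon/h$ is small, where $\mu_0\ge1$ does not depend on $h$. At an output node,

$$|F_n|\le\frac{\kappa(2-\kappa)h}{1-\kappa}<\frac h{1-\kappa}.$$

The vector field therefore points strictly inward on every face. If $W_0\ge1+\mu_0$, the solution stays in the box until $\mu=\mu_0$.

After a further time $\log(2\mu_0/\delta_1)$, we reach the time $\tau_1$ at which $\mu=\delta_1/2$. When $\varepsilon=0$, one solution has all $\omega_n$ equal to one and all bulk and output signals equal to zero. By continuous dependence over this fixed interval, taking $h$ and then $\varepsilon$ small gives $\max_n|z_n(\tau_1)|\le\delta_1$.

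*The slow motion.* For $\tau\ge\tau_1$, write $z=Ex+y$, with $x=\Pi z$ and $y\in\ker\Pi$. While $|x|\le R+2$ and $|y|\le1$, Taylor expansion of (7) gives

$$\dot z=(J-I)y+\varepsilon G(Ex)+O(|y|^2+\varepsilon^2).$$

Consequently,

$$\dot y=(J-I)y+O(|y|^2+\varepsilon),\qquad \dot x=\varepsilon\tilde V(x)+O(|y|^2+\varepsilon^2).$$

All eigenvalues of $J-I$ on $\ker\Pi$ have negative real part. For small $\delta_1$ and $\varepsilon$, a quadratic Lyapunov function gives

$$|y|\le C\big(\delta_1e^{-c(\tau-\tau_1)}+\varepsilon\big).$$

Let $F_{\rm out}$ be the vector of inputs of the output nodes. It equals $x+O(|y|)$. Until $|x|$ reaches $R+2$, and for $\tau_1\le\tau\le\tau'\le\tau+1/\varepsilon$, we obtain

$$|x(\tau_1)|+|F_{\rm out}(\tau)-x(\tau)|+\Big|x(\tau')-x(\tau)-\varepsilon\int_\tau^{\tau'}\tilde V(x)\Big|\le C(\delta_1+\varepsilon).\tag{9}$$

From time zero until that exit, all $|F_n|$ are bounded by a constant $\bar F$. These estimates hold up to any time at which the disturbance bound in (7) has not yet failed. We fix $\delta_1$ and $\varepsilon<\delta$ small enough for Step 7.

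**Step 5: Replacing nodes by strata.** Since $0<a<1$, a change of variables gives

$$e^{aF}=c_a\int_{\mathbb R}g(F+\vartheta)e^{-a\vartheta}\,d\vartheta$$

with $c_a>0$. Choose a finite Riemann sum $\psi(F)=\sum_j\beta_jg(F+\vartheta_j)$, with $\beta_j>0$, such that

$$|\psi(F)-e^{aF}|\le\varepsilon^2/2\quad\text{for }|F|\le\bar F+1.$$

Because $\int e^{-a\vartheta}d\vartheta=\infty$, we may also require $W_0:=\sum_j\beta_j/2\ge1+\mu_0$.

We call covariate values *sites*. Each site has an *offset* $\vartheta$ and two success probabilities, given below in terms of a small $q>0$.

| Node $n$ | Sites | Offset | $(f^*(1,\cdot),f^*(0,\cdot))$ | $W_n(\pi)$ |
|---|---|---|---|---|
| Type 1 | $(n,j)$ for all $j$ | $\vartheta_j$ | $(q,0)$ | $\sum_j\beta_j\pi(n,j)$ |
| Type 0 | $(n,j)$ for all $j$ | $-\vartheta_j$ | $(0,q)$ | $\sum_j\beta_j(1-\pi(n,j))$ |
| Bulk | $n$ | $0$ | $(0,0)$ | $\pi(n)$ |
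| Output | $n$ | $0$ | $(1/2,1/2)$ | $\pi(n)$ |

For each ground site with offset $\vartheta$, add an *anchor* site with success probabilities $(qe^{\vartheta/\kappa},q)$.

Define the ideal response $\Phi^\circ(\pi)$ to be $g(F_n+\vartheta)$ at a site of node $n$, and $g(\vartheta)$ at an anchor. Choose $\underline\pi>0$ so that these values lie in $[2\underline\pi,1-2\underline\pi]$ whenever all $|F_n|\le\bar F+1$. Let $\mathcal Q$ be the set of policies with values in $[\underline\pi,1-\underline\pi]$, and put

$$\eta=\min\Big(\frac{\underline\pi}2,\ \frac{\varepsilon^2}{2+2\sum_j\beta_j}\Big).$$

**Step 6: Placing the sites.** We choose positions and probabilities such that, for all $\pi,\pi'\in\mathcal Q$,

$$\|\Phi(\pi)-\Phi^\circ(\pi)\|\le\frac\eta2,\qquad\Big|\frac{\sigma^2(\pi,f_{\pi'})}p-\sum_{i=1}^m\frac1{2\pi(x_i)(1-\pi(x_i))}\Big|\le\frac\delta2,\tag{10}$$

where $x_1,\dots,x_m$ are the output sites.

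*Non-output sites.* Give a site $v$ the unnormalized mass $\exp(c(v)+|v|^2/2)$. Up to a factor depending only on $u$, the smoother at $u$ gives $v$ the weight

$$w(u,v)=\exp(\langle u,v\rangle+c(v)).$$

Fix a large $M$. In the row of an anchor, and in the row of its ground site, we require the anchor's weight to be at least $M$ times every other weight. For any other site $u$, of node $n$ and offset $\vartheta$, we require the following for some $\ell_u>0$.

(a) Whenever $\alpha_{ni}>0$, the weight of site $(i,j)$ is $\ell_ue^{\vartheta/\kappa}\alpha_{ni}\beta_j$ if $i$ has type 1, and $\ell_u\alpha_{ni}\beta_j$ if $i$ has type 0.

(b) All other sites of types 1 and 0, and all anchors, have weight at most $\ell_u/M$.

(c) The weight of $b(n)$ is at least $M$ times every other weight.

We construct the Gram matrix one row at a time. The anchors come first. They are long orthogonal vectors with $c=0$.

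Next come the non-register sites, in an order compatible with the acyclic reading relation. For a new site $u$, choose its inner products with earlier sites to meet its requirements, postponing (c) if $u$ is a relay. Choose $|u|^2$ large enough to keep the Gram matrix positive definite. Then choose $c(u)$ so negative that the weight of $u$ violates no requirement in its own row or an earlier row.

The registers come last, with $c=0$. For a register $u$, first choose its inner product with its relay so large that (c) holds in the relay's row. Choose its other inner products to satisfy (a) and (b). By taking $\ell_u$ small, we can make all of these so negative that the earlier rows keep their properties. The large weight of the relay in row $u$ does not violate (b), because a relay is a bulk site. Finally, choose $|u|^2$ large enough for (c) and for positive definiteness.

The resulting matrix is the Gram matrix of linearly independent points. By (a)–(c), as $M\to\infty$,

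$$\frac{f_\pi(1,u)}{f_\pi(0,u)}\to e^{\vartheta/\kappa}\,\frac{\sum_{i\text{ of type }1}\alpha_{ni}W_i}{\sum_{i\text{ of type }0}\alpha_{ni}W_i}\cdot\frac{1-\pi(b(n))}{\pi(b(n))}=e^{(F_n+\vartheta)/\kappa},$$

uniformly on $\mathcal Q$. At anchors and ground sites, the limit is $e^{\vartheta/\kappa}$. None of these ratios depends on $q$.

*Output sites.* By linear independence, there is a point $x_i^0$ whose row gives relay $i$ at least $M$ times every other weight. Add $m$ coordinates, and obtain $x_i$ by moving $x_i^0$ a distance $D$ along the $i$-th new coordinate. Give $x_i$ the unnormalized mass $e^{-D^2}$, and set $q=\delta_2e^{-D^2}$ for a constant $\delta_2>0$. Let $D\to\infty$ with $M$ and $\delta_2$ fixed.

At a non-output site, the outputs add $O(e^{-3D^2/2})=o(q)$ to the numerators and denominators of $f_\pi$. The ratios above are therefore unchanged in the limit, and $f_\pi=O(q)$.

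At $x_i$, the numerator of $f_\pi(k,x_i)$ is $e^{-D^2}\pi(k\mid x_i)(1/2+o(1))$. The denominator has order $e^{-D^2/2}$, and for large $M$ it is dominated by relay $i$. Hence $f_\pi(k,x_i)\to0$, and $f_\pi(1,x_i)/f_\pi(0,x_i)$ approaches $e^{z_n-z_{b(n)}}$ as first $D$ and then $M$ tend to infinity.

For binary outcomes, $e_\pi-f_\pi^2=f_\pi(1-f_\pi)$, and here $1-f_\pi\to1$ at every site. Taking $M$ large, then $D$ large, and finally $\underline\nu$ below all smoothed variances on $\mathcal Q$ proves the first part of (10).

For the second part, consider the conditional second moment of $h_t$ given the covariate, under the policy $\pi$ and regression $f_{\pi'}$. At a non-output site it is $O(q)$. At $x_i$ it is $1/(2\pi(x_i)(1-\pi(x_i)))+o(1)$. Also, $\theta_0=O(q)$ and $q/p=O(\delta_2)$. The constants do not depend on $\delta_2$ once $D$ is large. Choosing $\delta_2$ small after $M$ and before $D$ completes the proof of (10).

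**Step 7: Conclusion.** For real $t\ge\rho$, let $\bar\pi(t)=t^{-1}\int_0^t\pi_{\lfloor u\rfloor+1}\,du$ and $\tau=\log(t/\rho)$. Then

$$\bar\pi(\rho)=\frac12,\qquad\frac{d\bar\pi}{d\tau}=\pi_{\lfloor t\rfloor+1}-\bar\pi .$$

By Lemma 1, with probability tending to one as $\rho\to\infty$,

$$\|\pi_{\lfloor t\rfloor+1}-\Phi(\bar\pi(t))\|\le\eta/2\quad\text{for all }t\ge\rho.$$

Work on this event. While $\bar\pi\in\mathcal Q$ and all $|F_n|\le\bar F+1$, the current policy is within $\eta$ of $\Phi^\circ(\bar\pi)$. It therefore lies in the interior of $\mathcal Q$, so $\bar\pi$ cannot leave $\mathcal Q$. By the choices of $\psi$ and $\eta$, the variables $W_n(\bar\pi)$ satisfy (7), with the initial values of Step 4. That step gives $|F_n|\le\bar F$. Thus both conditions persist until $|x|=R+2$.

Put $C_0=e^{\tau_1}$. By (9),

$$|U(s)-x(\tau_1+s/\varepsilon)|\le C(\delta_1+\varepsilon).$$

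In particular, $|x|\le R+1$ up to and including the first exit of $U$ from the ball of radius $R$. For small $\delta_1$ and $\varepsilon$, the bound $|U(0)|\le\delta$ and (3) follow from (9), the bound $|\tilde V-V|\le\delta/4$, and uniform continuity of $V$.

Finally, $1/(2g(u)(1-g(u)))=1+\cosh u$. Hence (4) follows from (10) and the bound on $\hat f_t-f_{\bar\pi_t}$ in Lemma 1. The last assertion is (10) with $\pi=\pi'=1/2$. □

## E Proof of Theorem 3

*Proof.*

**Step 1: Forecasting the variance.** Let $L\ge1$ be a Lipschitz constant of $\Phi$, and let $\zeta_n^*=\sup_{t\ge n}\zeta_t$. For $n\ge\rho$, define $\Omega_n$-measurable policies by

$$\check\pi_n=\bar\pi_n,\qquad\check\pi_{t+1}=\check\pi_t+\frac{\Phi(\check\pi_t)-\check\pi_t}{t+1}.$$

The distance $D_t=\|\bar\pi_t-\check\pi_t\|$ satisfies $D_{t+1}\le D_t+(LD_t+\zeta_n^*)/(t+1)$. Hence $D_t\le(t/n)^L\zeta_n^*$.

Since $\zeta_n^*\to0$ in probability, a diagonal argument gives a deterministic sequence $n=n_T\to\infty$ with $n/T\to0$ and $(T/n)^L\zeta_n^*\xrightarrow{\rm p}0$.

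By (2) and Lemma 1, $S(\pi)=\sigma^2(\Phi(\pi),f_\pi)$ is Lipschitz on $\mathcal P$, and $|\sigma_{t+1}^2-S(\bar\pi_t)|\le C\zeta_t$. The $\Omega_n$-measurable variable $\check V_T=\sum_{t=n}^{T-1}S(\check\pi_t)$ therefore satisfies

$$\check V_T\ge(T-n)\sigma_*^2,\qquad\sum_{t=n+1}^T\sigma_t^2=\check V_T+o_{\rm p}(T).$$

**Step 2: Applying the limit theorem.** Proposition 2 applies to the array $(h_t-\theta_0)/\check V_T^{1/2}$, $n<t\le T$. The first $n$ differences sum to $O_{\rm p}(\sqrt n)=o_{\rm p}(\sqrt T)$. The weak law for bounded martingale differences gives

$$\hat\sigma_T^2=\frac1T\sum_{t\le T}\sigma_t^2+o_{\rm p}(1)=\frac{\check V_T}T+o_{\rm p}(1).\tag{11}$$

This proves the normal limit. The same argument applies after conditioning on any sequence of $\Omega_{n_T}$-measurable events whose probabilities are bounded away from zero. Taking events defined by $\check V_T/T$ and using (11) proves the independence. □

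## F Proof of Corollary 1

*Proof.* Take $m=2$ and a large $r$. With $y=x-(0,2r)$, let

$$V(x)=(-y_2,y_1)+(1-|y|^2/r^2)\,y,\qquad R=6r .$$

The flow rotates at unit angular speed. The circle $|y|=r$ attracts the annulus $r/2\le|y|\le3r$ exponentially, and this annulus contains $x=0$ in its interior.

Apply Theorem 2 with a small $\delta$, and take $\rho$ so large that its event has probability at least $1-1/B$. On this event, (3) and Gronwall's inequality keep $U$ within $C\delta$ of the flow over each unit interval. By induction, $U$ never leaves the ball of radius $R$. Eventually it stays within $C\delta$ of the circle, and its angle advances by $1+O(\delta)$ per unit time.

(i) The coordinate $U_1$ comes within one of both $r$ and $-r$ infinitely often, which gives the two bounds for large $r$. For small $\delta$ and every large $s$, it takes a value above $0.9r$ and a value below $-0.9r$ on the finite grid $s+\{0,0.1,\dots,7\}$. This excludes convergence in probability.

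(ii) Eventually $U_2\ge r-1$, so (4) gives $\sigma_t^2\ge p\cosh(r-1)$. Since $T\cdot\mathrm{MSE}=\mathbb E[T^{-1}\sum_{t\le T}\sigma_t^2]$, Fatou's lemma bounds its lower limit from below by $p\cosh(r-1)/2$. Under $\pi_t\equiv1/2$, its limit is at most $(4+\delta)p$. The claim follows for large $r$.

(iii) By Theorem 3, every subsequential limit of $\sqrt T(\hat\theta_T-\theta_0)$ has the form $\Sigma Z$, where $Z$ is standard normal and $\Sigma$ is bounded and independent of $Z$. Comparing second and fourth moments shows that such a law is normal only if $\Sigma^2$ is constant. By (11), a normal limit would therefore force $T^{-1}\sum_{t\le T}\sigma_t^2$ to converge in probability.

At $T=t(s)$, the times before $t(s-\sqrt\delta)$ have total weight at most $e^{-1/\sqrt\delta}+o(1)$ in this average, because $\varepsilon<\delta$. By (3) and (4), for all large $s$ the average divided by $p$ equals

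$$2+\cosh U_1(s)+\cosh U_2(s)$$

up to an error that vanishes with $\delta$. On the grid in (i), this expression is at least $\cosh(2.9r)$ at one point and at most $2+2\cosh(1.1r)$ at another. This happens for every large $s$ on an event of positive probability, so the average does not converge in probability. □
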